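\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\pp}{\mathsf{p}}
\newcommand{\PP}{\mathsf{P}}
\title{SGD Noise Provably Breaks the Information Exponent Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The implicit regularizer of stochastic gradient descent (SGD) is usually viewed as a rule for choosing among minimizers. We show that it can also find solutions that the gradient of the loss cannot. We study unmodified SGD: one pass over the data, the square loss, and one constant step size for all weights. Its regularizer runs a spectral method on $V=\E[y^2xx^T]$. In a residual network of any polynomial width and depth with small initialization, every neuron aligns with the top of the spectrum of $V$ in nearly $d^2$ steps. With a trainable activation, the same dynamics learns an open class of polynomial single index models to arbitrary accuracy in nearly $d^{2+2/(k-1)}$ steps, where $k$ is the information exponent. The class contains every Hermite polynomial of degree at least two. The usual prediction for SGD is $d^{k-1}$, and the correlational query barrier is $d^{k/2}$. In a fully connected two-layer network the regularizer selects the bottom eigenvector instead. We use this to disprove the lower bound in the leap conjecture of Abbe, Boix-Adser\`a and Misiakiewicz, with a fixed activation and no change to the algorithm.
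\end{abstract}

\section{Introduction}

A basic question about SGD is what its noise contributes to learning. The best understood answer is that noise selects among solutions. Blanc et al.~\cite{blanc} showed that label noise moves SGD along the set of minimizers toward flatter points. Damian, Ma and Lee~\cite{dml} made this a global statement for general models, and Li et al.~\cite{lwa} identified the small step limit. Related effects produce sparsity~\cite{haochen}, remove irrelevant inputs~\cite{bpp}, and choose among factorizations in residual networks~\cite{arditi}. For a general noise covariance, \cite[Section 5.3]{dml} obtains a regularizer $R_S$ whose weights $S$ depend on that covariance and change during training, and leaves open what such regularizers do for generalization.

We show that $R_S$ can be the reason a problem is learned at all. Our test case is the Gaussian single index model $y=g(v\cdot x)$ in dimension $d$. If the first nonzero Hermite coefficient of $g$ has degree $k\ge2$, online SGD on a single neuron needs about $d^{k-1}$ steps~\cite{bgj}. Barzilai and Shamir~\cite{bs} prove lower bounds of this order for unmodified SGD on many networks, under conditions on the width, initialization and gradients. The leap conjecture~\cite[Conjecture 1]{leap} asserts the bound for fully connected networks of polynomial size with rotationally invariant initialization. Smoothing the loss, which \cite{smooth} relates to implicit regularization, lowers the rate to $d^{k/2}$. This is the barrier for correlational queries~\cite{dls}, and the population gradient of the square loss is such a query.

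Gradient methods known to pass this barrier change the algorithm or engineer the network. They reuse samples~\cite{dandi,losw,repetita}, change the loss~\cite{joshi}, or emulate another learning algorithm~\cite{as}. Closest to our work, Tsiolis et al.~\cite{tme} gain access to $y^2$ by updating two layers one after the other, on the same sample and with different step sizes. Several of these methods need fewer samples than we do. Our point is that no modification is necessary. The \emph{mean} of the stochastic gradient is linear in $y$, but its \emph{covariance} contains $y^2$, and implicit regularization turns this covariance into a drift.

We prove this for residual networks, where the drift amplifies the input direction with the most noise, and for a fully connected network, where it retains the direction with the least. In both cases we follow a single run with a constant step size from random initialization to small test error. No layer is frozen, projected, reinitialized or refitted.

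Section~\ref{sec:setup} introduces the regularizer and states the results. Section~\ref{sec:sketch} gives the main lemmas. Section~\ref{sec:disc} shows that the effect disappears when the noise covariance does not depend on the labels. The appendices complete the proofs.

\section{Problem Setup and Main Results}\label{sec:setup}

\subsection{Notation}

Let $(x_t,y_t)$ be independent copies of $(x,y)\in\mathbb R^d\times\mathbb R$, and let $L(\theta)=\frac12\E(f_\theta(x)-y)^2$. Throughout, SGD means
\begin{equation}\label{eq:sgd}
\theta_{t+1}=\theta_t-\eta\,(f_{\theta_t}(x_t)-y_t)\,\nabla_\theta f_{\theta_t}(x_t).
\end{equation}

\begin{assumption}[Data]\label{asm}
$\E[xx^T]=I$ and $\E[yx]=0$. For each $p$, the $L^p$ norms of $y$ and of $e\cdot x$ are bounded uniformly over $d$ and unit vectors $e$.
\end{assumption}

We write $V=\E[y^2xx^T]$. Let $z\sim N(0,1)$ and let $\He_\ell$ be the Hermite polynomials. The \emph{information exponent} of a link $g$ with $\E g(z)=0$ is the least $k$ with $g_k:=\E[g(z)\He_k(z)]\ne0$. The link is fixed as $d\to\infty$, and $v$ is an unknown unit vector. Constants $C$ and $O(\cdot)$ do not depend on $d$. An event has \emph{overwhelming probability} if, for every $D$, it fails with probability at most $d^{-D}$ once $d$ is large.

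A \emph{residual network} is
\begin{equation}\label{eq:resnet}
h_0=x,\qquad h_l=h_{l-1}+\sum_{j\in\text{block }l}u_j\,\sigma(w_j\cdot h_{l-1}),\qquad f(x)=a\cdot h_{\rm last}.
\end{equation}

\subsection{The Implicit Regularizer}\label{sec:reg}

This subsection is heuristic, and the proofs do not rely on it. Write $f=a\cdot\varphi(x)$, where $\varphi$ is the last hidden layer. While $\varphi$ is uncorrelated with $y$, the readout $a$ fluctuates around zero with covariance about $\eta S$, where
\begin{equation}\label{eq:lyap}
HS+SH=\Sigma,\qquad H=\E[\varphi\varphi^T],\qquad \Sigma=\E[y^2\varphi\varphi^T].
\end{equation}
On the time scale $\tau=\eta^2t$, the hidden weights then descend $R_S=\frac12\tr(SH)$ with $S$ held fixed. Up to normalization, this is the regularizer of \cite{dml}.

In a residual network with small weights, $\varphi\approx x$ and $S\approx V/2$. Hence
\[
R_S\approx\frac14\E\Big\|V^{1/2}\Big(x+\sum_ju_j\sigma(w_j\cdot x)\Big)\Big\|^2\approx\frac14\tr V+\frac{\sigma'(0)}2\sum_ju_j^TVw_j .
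\]
This is the loss of an autoencoder that tries to cancel the skip connection, with errors weighted by $V$. Its gradient flow is a power iteration, as in Oja's rule~\cite{oja}, on the matrix used for spectral initialization in phase retrieval~\cite{njs}.

Without a skip connection, take $\varphi\approx Wx$ with $W_0^TW_0\propto I$. Then the flow is $W=W_0e^{-\tau V/2}$. Every direction shrinks, and the bottom eigenvector shrinks most slowly.

\subsection{Main Results}

The first theorem needs no Gaussian assumption and no model for the labels.

\begin{theorem}[Residual networks compute the top eigenvector]\label{thm:align}
Fix $\gamma>1$, $\epsilon>0$, $K_0>0$, and $\sigma\in C^2$ with $\sigma(0)=0\ne\sigma'(0)$. Under Assumption~\ref{asm} there are constants $K,C$ such that the following holds for large $d$. Run SGD with $\eta=d^{-\gamma}$ on any network \eqref{eq:resnet} with at most $d^{K_0}$ neurons, from independent $N(0,\delta^2)$ weights with $0<\delta\le d^{-K}$. There is a deterministic $T\le Cd^{2\gamma}\log d$ such that, with probability at least $1-1/d$, every neuron satisfies
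\[
w_j^TVw_j\ge(\|V\|-\epsilon)\|w_j\|^2\qquad\text{at time }T.
\]
\end{theorem}

For example, let $x$ be Gaussian and $y=\pm v\cdot x$ with an independent uniform sign. Then $L$ does not depend on $v$ at all. Yet $V=I+2vv^T$, so every neuron finds $v$.

Next we learn an unknown link. We give the readout a bias by taking $x=(1,\tilde x)$ with $\tilde x\sim N(0,I_{d-1})$. The vectors $v,u,w$ have no first coordinate. The network has one hidden neuron with a trainable activation:
\begin{equation}\label{eq:one}
f(x)=a\cdot\big(x+u\,\sigma_c(w\cdot x)\big),\qquad\sigma_c(z)=\sum_{\ell=1}^qc_\ell z^\ell,\qquad\theta=(a,u,w,c).
\end{equation}

\begin{theorem}[Learning with a residual block]\label{thm:learn}
Let $y=g(v\cdot x)$ plus independent centered noise, possibly zero, with a fixed law having all moments. Let $g$ be a mean zero polynomial of degree at most $q$ and information exponent $k\ge2$, with $\E[z^2g(z)^2]>\E[g(z)^2]$. Fix $\gamma>k/(k-1)$ and a sufficiently large $K$. Run SGD on \eqref{eq:one} with $\eta=d^{-\gamma}$, from $c=(1,\dots,1)$ and independent $N(0,d^{-2K})$ entries in $a,u,w$. Then for every $\epsilon>0$, with probability $1-o(1)$, some $t\le Cd^{2\gamma}\log d$ satisfies
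\[
\E\big(f_{\theta_t}(x)-g(v\cdot x)\big)^2\le\epsilon .
\]
\end{theorem}

The condition on $g$ is open. Since $\E[(z^2-1)g^2]=2\E[g'^2+gg'']$, it holds whenever the Hermite coefficients of $g$ are nonnegative, and in particular for $g=\He_k$. With $\gamma$ close to $k/(k-1)$, the bound beats $d^{k-1}$ for $k\ge4$ and $d^{k/2}$ for $k\ge6$.

Links with the opposite inequality can be treated without a skip connection. We use a fixed activation from \cite{snake}:
\begin{equation}\label{eq:mlp}
f(x)=\sum_{j=0}^da_j\,\sigma(w_j\cdot x),\qquad\sigma(z)=z+\sin z .
\end{equation}
Initially $a=0$, the vectors $w_1,\dots,w_d$ are $B_1$ times a uniformly random orthonormal basis, and $w_0$ is $B_0$ times an independent uniform unit vector. This law is rotationally invariant. For an odd polynomial $g$ with $\E g^2=1$ and $k\ge7$, define
\[
\pi(m)=e^{m^2/2}\,\E[g(z)\sin mz],\qquad\cC(m)=\frac{\pi(m)^2}{\sinh m^2-m^2}.
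\]
Here $\pi$ is a polynomial, and $1-\cC(m)$ is the error of the best fit to $g$ by $z$ and $\sin mz$. The function $\cC$ is analytic and eventually decreases to zero, so it has finitely many critical points. Let $\kappa(g)>0$ be its smallest positive critical value.

\begin{theorem}[Fully connected networks]\label{thm:mlp}
For each $\alpha\in(0,\frac12)$ there are $K_1,K_2$, depending only on $\alpha$, with the following property. Let $x\sim N(0,I_d)$ and $y=g(v\cdot x)$, where $g$ is an odd polynomial with $k\ge7$, $\E g^2=1$ and $\E[z^2g^2]\in[\alpha,1-\alpha]$. Run SGD on \eqref{eq:mlp} with $B_0=d^{2/\alpha}$, $B_1=d^{K_1}$ and $\eta=d^{-K_2}$. Then for every $\epsilon>0$, with probability $1-o(1)$, some $t\le d^{3K_2}$ satisfies
\[
\E(f_{\theta_t}(x)-y)^2\le1-\kappa(g)+\epsilon .
\]
\end{theorem}

The leap of a single index polynomial is its information exponent. The leap conjecture therefore says that, for each Hermite support and almost every choice of coefficients, risk $\epsilon$ requires $\tilde\Omega(d^{k-1})$ steps. This fails for every $\epsilon$.

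\begin{corollary}\label{cor}
For every $\epsilon>0$ there is $C(\epsilon)$ with the following property. For arbitrarily large $k$, there are a finite Hermite support of leap $k$ and a nonempty open set of unit norm links with that support, on which SGD on \eqref{eq:mlp} reaches risk $\epsilon$ within $d^{C(\epsilon)}$ steps with probability $1-o(1)$. The same holds for all multiples of these links by factors close to one, so the set of coefficients has positive measure.
\end{corollary}

\section{Proof Sketch}\label{sec:sketch}

\subsection{Local Coupling}

Let $\zeta=(u,w)$ be the hidden weights of \eqref{eq:one}. Let $P$ project onto the input coordinates they use, and read $V$ as $PVP$ when it acts on them. We treat two cases together.
\begin{itemize}
\item[(L)] Assumption~\ref{asm} holds, $q=1$, and $\|\zeta_0\|\le\eta=d^{-\gamma}$ with $\gamma>1$. We set $k=2$ and $\Gamma_0=0$.
\item[(G)] The data and $\eta$ are as in Theorem~\ref{thm:learn}. We set $\Gamma_0(w)=g_kc_k(v\cdot w)^k$.
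\end{itemize}
With $c$ frozen at its starting value, the regularized loss and its gradient field are
\[
\tilde L(\zeta)=-\tfrac12\|u\|^2\Gamma_0(w)^2+\tfrac12\eta c_1\,u^TVw,\qquad F=-\nabla\tilde L .
\]
The first term is the leading part of $\min_aL-\frac12\E y^2$, and the second is the regularizer. Let $\bar\zeta_t=(\bar u_t,\bar w_t)$ be the flow of $F$ from $\zeta_0$ at time $\eta t$.

\begin{lemma}\label{lem:coupling}
Suppose $\|c_0\|=O(1)$, where $c_0$ is the starting value of $c$. There are constants $\nu,h,\rho_0,C>0$ such that the following holds in cases (L) and (G). Let $0<N=\|\zeta_0\|\le\rho_0$ and
\[
\Lambda=\eta+N^{2k},\qquad n=\Big\lceil\frac h{\eta\Lambda}\Big\rceil,\qquad A=N^2+d^\nu\sqrt{\eta d},\qquad\vartheta=N+d^{-\nu}.
\]
If $\|a_0\|\le A$, then with overwhelming probability, uniformly in the starting point,
\begin{gather*}
\|\zeta_t-\bar\zeta_t\|\le C\sqrt\vartheta\,N,\qquad\|\bar\zeta_t-\zeta_0\|\le N/4,\qquad\|c_t-c_0\|\le CN\qquad(t\le n),\\
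\|a_n-\Gamma_0(\bar w_n)\bar u_n\|\le C\sqrt\vartheta\,N^{k+1}+Cd^{\nu/2}\sqrt{\eta d}.
\end{gather*}
\end{lemma}

We call these $n$ steps an \emph{epoch}.

\paragraph{Comparison with Damian, Ma and Lee.} Coupling SGD to a regularized trajectory, and restarting at new reference points, is the strategy of \cite{dml}. Their estimates hide unspecified powers of $d$, and the limit in \cite{lwa} is taken at fixed $d$. We need errors that are small \emph{relative} to arbitrarily small weights, at step sizes near the stability limit $1/d$. The obstacle is that the fluctuation of $a$ has norm $\sqrt d$ times its size in any one direction. We therefore average only scalar products of $a$ with slowly moving vectors, using perturbed test functions~\cite{kushner}.

\subsection{Global Convergence}

Let $\cA(u,w)=-\frac12\sigma'(0)(Vw,Vu)$. This symmetric operator has top eigenvalue $\|\cA\|=\frac12|\sigma'(0)|\|V\|$.

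\begin{lemma}[Alignment]\label{lem:align}
In the setting of Theorem~\ref{thm:align} or~\ref{thm:learn}, with initialization scale $\delta$, fix $\epsilon>0$. There are $K,C$ and a deterministic $T\le C\eta^{-2}\log d$ such that, if $\delta\le d^{-K}$, then with probability at least $1-1/d$ every neuron satisfies
\[
\zeta_T^T\cA\zeta_T\ge(\|\cA\|-\epsilon)\|\zeta_T\|^2,\qquad d^{-C}\delta\le\|\zeta_T\|\le d^C\delta=o(1).
\]
Moreover $\|a_T\|\le d^\nu\sqrt{\eta d}$, and $c$ has moved by $o(1)$.
\end{lemma}

The error in Lemma~\ref{lem:coupling} can be much larger than the initial overlap $d^{-1/2}$, so we cannot track that overlap. Instead we use that small neurons evolve by a random linear map that is independent of their initialization. A random vector grows almost as fast as the norm of this map, and only an aligned vector can grow that fast.

\begin{proof}[Proof of Theorem~\ref{thm:align}]
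We have $|\zeta^T\cA\zeta|\le|\sigma'(0)|\|V\|^{1/2}\|u\|(w^TVw)^{1/2}$ and $\|\zeta\|^2\ge2\|u\|\|w\|$. So Lemma~\ref{lem:align}, applied with $|\sigma'(0)|\epsilon/4$, gives the claim.
\end{proof}

The regularizer also makes the aligned neuron grow, until the loss gradient takes over.

\begin{lemma}[Escape]\label{lem:escape}
In the setting of Theorem~\ref{thm:learn} there is a constant $C$ such that, with probability $1-o(1)$, some $t\le C\eta^{-2}\log d$ has $\|\theta_t\|\le C$ and $L(\theta_t)\le\frac12\E y^2-1/C$.
\end{lemma}

\begin{lemma}[Descent]\label{lem:flow}
In the same setting, gradient flow on $L$ from any point with $L<\frac12\E y^2$ satisfies $\E(f-g(v\cdot x))^2\to0$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
Start gradient flow at the point given by Lemma~\ref{lem:escape}. The loss is a polynomial, not depending on $d$, in $c$, the bias, and the inner products of $v,u,w,Pa$. The flow stays in the span of these four vectors, so we may identify it with a flow in a fixed dimension. There the possible starting points lie in a compact set. By Lemma~\ref{lem:flow}, continuity and monotonicity of $L$, all of them reach excess risk $\epsilon/2$ by a common time $\tau_\epsilon$, inside a common bounded set.

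On bounded sets $L$ and $\nabla L$ have Lipschitz constants independent of $d$, and the stochastic gradient has second moment $O(d)$. Stop SGD when it is at distance one from the flow. Doob's and Gronwall's inequalities show that its distance from the flow over $\lceil\tau_\epsilon/\eta\rceil$ steps is $O(\sqrt{\eta d})=o(1)$ in probability.
\end{proof}

\subsection{Fully Connected Networks}

In \eqref{eq:mlp} the initial frequencies are so high that the sine terms are almost orthogonal to each other and to $y$. The network behaves like a linear one, and each neuron follows $e^{-\tau V/2}w_j$. The smaller neuron $w_0$ first aligns with $v$, and then continues to shrink until its sine term correlates with the target. From that point the loss satisfies a gradient inequality, and $w_0$ fits the target while the other neurons cancel its linear part. Appendix~\ref{app:mlp} gives the proof.

\section{Discussion}\label{sec:disc}

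\subsection{Label Noise Is Not Enough}

Artificial label noise has covariance proportional to $G(\theta)=\E[\nabla f_\theta\nabla f_\theta^T]$, which does not involve the labels~\cite{dml}. Suppose we keep the mean of the SGD update and give the noise this covariance:
\begin{equation}\label{eq:ln}
\theta_{t+1}=\theta_t-\eta_t\big(\nabla L(\theta_t)+\varsigma\,G(\theta_t)^{1/2}\xi_t\big),\qquad\xi_t\sim N(0,I).
\end{equation}
Then the barrier returns, for every architecture. The proof compares with a process that never sees the target, as in \cite{as}.

\begin{proposition}\label{prop}
Let $x\sim N(0,I_d)$, let $v$ be uniform on the sphere, and let $y=g_v(x)=g(v\cdot x)$, where $\E g^2=1$ and $g$ has information exponent $k$. Let $\theta\mapsto f_\theta$ be any $C^1$ map from $\mathbb R^p$ to $L^2$. Let $\theta_0$ be independent of $v$, and put $\Delta=(2k/d)^{k/2}$. For any deterministic step sizes, \eqref{eq:ln} satisfies
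\[
\Pr\Big[\min_{t\le T}\|f_{\theta_t}-g_v\|_{L^2}^2\le1-\epsilon\Big]\le\frac{(T+1)\Delta}\epsilon+\frac{(T\sqrt p\,\Delta)^{1/2}}{2\varsigma}.
\]
\end{proposition}

\begin{proof}
The operator $\E_v[g_v\otimes g_v]$ has squared Hilbert--Schmidt norm $\E\langle g_v,g_{v'}\rangle^2\le\E(v\cdot v')^{2k}\le\Delta^2$. So $\E_v\|\Pi g_v\|^2\le\sqrt j\,\Delta$ for every orthogonal projection $\Pi$ of rank $j$.

Consider \eqref{eq:ln} with target zero, which is independent of $v$. Risk $1-\epsilon$ requires the projection of $g_v$ onto $f_{\theta_t}$ to have squared norm at least $\epsilon$. For this process the event therefore has probability at most $(T+1)\Delta/\epsilon$. Its one step relative entropy with respect to the true process is $\|\Pi_tg_v\|^2/2\varsigma^2$, where $\Pi_t$ projects onto the span of the $p$ partial derivatives of $f$. The chain rule bounds the total by $T\sqrt p\,\Delta/2\varsigma^2$, and Pinsker's inequality concludes.
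\end{proof}

Our networks in Theorems~\ref{thm:learn} and~\ref{thm:mlp} have $p=O(d^2)$. With $\varsigma=1$ they need $\Omega(d^{k/2-1})$ steps of \eqref{eq:ln} to make any constant progress. Under \eqref{eq:sgd} the exponent stays bounded as $k$ grows.

\subsection{Which Targets Are Reached}

The mechanism uses the second moment of $y$ given $x$, so it gives nothing for parities, where $y^2=1$. It does see generic polynomial links. Take $x=(1,\tilde x)$ in Theorem~\ref{thm:align}, so that the neurons have biases. Then $V$ equals $(\E y^2)I$ outside the span of $e_1$ and $v$, while $V_{11}=\E y^2$ and $e_1^TVv=\E[zg^2]$. If the last quantity is nonzero, the top eigenvector is simple, lies in this span, and has a nonzero component along $v$. This holds for almost every $g$ in the span of $\He_k,\dots,\He_q$ when $q>k\ge2$. We do not know whether unmodified SGD can learn every polynomial link with an exponent independent of the link, or whether it can go below $d^2$.

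\appendix

\section{Limitations}

The initialization is polynomially small in Theorems~\ref{thm:align} and~\ref{thm:learn}, and polynomially large in Theorem~\ref{thm:mlp}. The lower bounds of \cite{bs} assume first layer weights of variance $1/d$, so there is no conflict with them. The initialization in Theorem~\ref{thm:mlp} is rotationally invariant, as the leap conjecture requires, but it is not i.i.d., and one neuron is smaller than the others. A version of the conjecture restricted to standard i.i.d.\ initialization is not addressed. In Corollary~\ref{cor} both the links and the exponent depend on $\epsilon$, and we have not optimized the exponent.

Our smoothness assumptions exclude ReLU. As in \cite{dml}, the risk guarantees concern some iterate and not the last one.

\section{Missing Proofs}

We write $\Delta Y=Y_{t+1}-Y_t$, and $\E_t$ for expectation given the past. The symbol $O_*(b)$ denotes a random variable whose conditional $L^p$ norm is at most $C_pb$ for every $p$. Burkholder's inequality in Hilbert space and Markov's inequality give the following. If $M_j=O_*(b_j)$ are martingale differences and the $b_j$ are deterministic, then for each fixed $\nu>0$, with overwhelming probability,
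\begin{equation}\label{eq:burk}
\max_t\Big\|\sum_{j<t}M_j\Big\|\le d^{\nu}\Big(\sum_jb_j^2\Big)^{1/2}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:coupling}]
Choose $\nu$ so that $d^{3\nu}\sqrt{\eta d}\le1$ and $d^{2\nu}\eta^{1/2k}\le1$. In case (G) also require $d^{2\nu}\sqrt{\eta d}\,\eta^{-1/2k}\le1$, which is possible because $\gamma>k/(k-1)$. Put $\chi=N^k/\sqrt\Lambda\le1$. Using $N\le\Lambda^{1/2k}$, and $N\le\eta$ in case (L), we get
\begin{equation}\label{eq:facts}
\eta d\le A^2,\qquad A\le\vartheta,\qquad A\chi\le\vartheta N,\qquad\eta\sqrt n\,(N+A)\le Cd^{-2\nu}.
\end{equation}
On $\|\zeta\|\le3N$ the field $F$ is bounded by $C\Lambda N$ and is $C\Lambda$-Lipschitz. For small $h$ this gives $\|\bar\zeta_t-\zeta_0\|\le N/4$ and $\Delta\bar\zeta=\eta F(\bar\zeta)+O(\eta^2\Lambda^2N)$.

Call $u,w,\bar u,\bar w,Ne_1$ the \emph{slow vectors}, and let $Z$ be the largest value of $|a\cdot p|$ over slow vectors $p$. Stop at time $n$, or at the first $t$ with
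\[
\|a_t\|>2A,\qquad\|\zeta_t\|>3N,\qquad\|c_t-c_0\|>1,\qquad\text{or}\quad\eta\sum_{j<t}Z_j^2>N^2.
\]
All sums below run over $j<t$, with $t$ at most the stopping time. In these sums $Z\le CNA$. With $[Y]=(\eta\sum Y_j^2)^{1/2}$ we have $[Z]\le CN$, $[N^k]\le C\chi$ and $[\Lambda]\le C$. By \eqref{eq:burk} and \eqref{eq:facts}, with overwhelming probability,
\begin{equation}\label{eq:mart}
\Delta Y=O_*\big(\eta N^2(N+A)\big)\quad\Longrightarrow\quad Y_t-Y_0=\sum\E_j\Delta Y+O(\vartheta N^2).
\end{equation}

\emph{Step 1: the updates.} Put $r=f-y$, $s=a\cdot u$ and $\sigma=\sigma_c(w\cdot x)$. Then
\[
\Delta a=-\eta r(x+\sigma u),\quad\Delta u=-\eta r\sigma Pa,\quad\Delta w=-\eta rs\sigma'Px,\quad\Delta c_\ell=-\eta rs(w\cdot x)^\ell,
\]
where $r=-y+O_*(A)$, $\sigma=O_*(N)$ and $\sigma'=O_*(1)$. With $\Gamma=\E[y\sigma]$,
\begin{equation}\label{eq:L}
L=\tfrac12\E y^2+\tfrac12\|a\|^2+s(\alpha_0\,a\cdot e_1+\alpha_1\,a\cdot w)+\tfrac12\alpha_2s^2-s\Gamma .
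\end{equation}
In case (L), $(\alpha_0,\alpha_1,\alpha_2)=(0,c_1,c_1^2\|w\|^2)$ and $\Gamma=0$. In case (G), Gaussian integration by parts gives $(\alpha_0,\alpha_1,\alpha_2)=(\E\sigma,\E\sigma',\E\sigma^2)$ and $\Gamma=\sum_{\ell\ge k}g_\ell(v\cdot w)^\ell\E\sigma^{(\ell)}/\ell!$. In both cases $\alpha_0$, $\alpha_1-c_1$ and $\alpha_2$ are polynomials in $c$ and $\|w\|^2$ that vanish at $w=0$.

Thus $\E_t\Delta c=O(\eta Z(Z+N^k))$, and \eqref{eq:mart} gives $\|c_t-c_0\|\le CN$. It follows that $\Gamma=\Gamma_0+O(N^{k+1})$ and $\nabla_w\Gamma=\nabla\Gamma_0+O(N^k)$. Differentiating \eqref{eq:L}, and now writing $c_1$ for its starting value,
\begin{equation}\label{eq:drift}
\begin{aligned}
\E_t\Delta a&=-\eta\big(a-\Gamma u+O(NZ)\big),\\
\E_t\Delta u&=-\eta\big(c_1\,a\cdot w-\Gamma+O(NZ)\big)Pa,\\
\E_t\Delta w&=-\eta s\big((c_1+O(N))Pa-\nabla_w\Gamma+O(Z)\big).
\end{aligned}
\end{equation}

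\emph{Step 2: the fast coordinates.} Let $X=a\cdot p$ for a slow vector $p$, so that $\Delta X=p\cdot\Delta a+a\cdot\Delta p+\Delta a\cdot\Delta p$. The last term is $O_*(\eta^2dZ)$ for $p=w$, and $O_*(\eta A\Lambda N)$ otherwise. The middle term is $O_*(\eta NA)$. By \eqref{eq:drift}, its mean is $O(\eta A^2(Z+N^k))$ for $p=u$, is $O(\eta ZA(A+N))$ for $p=w$, and is $O(\eta A\Lambda N)$ otherwise. Hence
\begin{equation}\label{eq:X}
\Delta X=\eta y\,p\cdot x+O_*(\eta\vartheta N),\qquad\E_t\Delta X=-\eta\big(X-\Gamma\,u\cdot p+O(\mathcal E)\big),
\end{equation}
where $\mathcal E=(N^2+A^2)Z+A^2N^k+A\Lambda N$. By \eqref{eq:facts}, $[\mathcal E]\le C(N^3+AN)$. Cauchy--Schwarz then gives
\begin{equation}\label{eq:err}
\eta\sum\mathcal E\,(Z+N^k)\le C(N^3+AN)(N+\chi)\le C\vartheta N^2 .
\end{equation}

\emph{Step 3: averaging.} Let $X'=a\cdot p'$ for a slow vector $p'$. By \eqref{eq:X},
\[
\E_t\Delta(XX')=-2\eta XX'+\eta^2\E_t[y^2(p\cdot x)(p'\cdot x)]+O\big(\eta Z(N^{k+2}+\mathcal E)+\eta^2\vartheta N^2\big).
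\]
We have $XX'=O(N^2A^2)$, $\Delta(XX')=O_*(\eta N^2A)$ and $\eta^2n\le2h$. So \eqref{eq:mart} and \eqref{eq:err} yield
\begin{equation}\label{eq:avg1}
\eta\sum(a\cdot p)(a\cdot p')=\tfrac12\eta^2\sum\E_j[y^2(p\cdot x)(p'\cdot x)]+O(\vartheta N^2).
\end{equation}
Taking $p'=p$ gives $[Z]^2\le C(h+\vartheta)N^2<N^2$, if $h$ and then $\rho_0$ are small.

Next let $\beta$ be $\Gamma$ or $(w-\bar w)\cdot\nabla_w\Gamma$. It is a polynomial in $c$ and the inner products of $v,w,\bar w$, of size $O(N^k)$ and with gradient $O(N)$. Therefore $\Delta\beta=O_*(\eta N(Z+\Lambda N))$, and
\[
\E_t\Delta(\beta X)=-\eta\beta(X-\Gamma\,u\cdot p)+O\big(\eta N^k\mathcal E+\eta N(Z+\Lambda N)^2\big).
\]
Since $\beta X=O(N^3)$ and $\Delta(\beta X)=O_*(\eta N^3)$, the same argument gives
\begin{equation}\label{eq:avg2}
\eta\sum\beta\,(a\cdot p)=\eta\sum\beta\,\Gamma\,(u\cdot p)+O(\vartheta N^2).
\end{equation}

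\emph{Step 4: the hidden weights.} Let $e=(e^u,e^w)=\zeta-\bar\zeta$. By \eqref{eq:drift},
\begin{align*}
e\cdot\E_t\Delta\zeta={}&-\eta c_1\big((a\cdot e^u)(a\cdot w)+(a\cdot e^w)(a\cdot u)\big)\\
&+\eta\big(\Gamma\,(a\cdot e^u)+(e^w\cdot\nabla_w\Gamma)(a\cdot u)\big)+O(\eta NZ^2).
\end{align*}
Both $e^u$ and $e^w$ are differences of slow vectors. Apply \eqref{eq:avg1} to the first line and \eqref{eq:avg2} to the second. Replacing $\Gamma$ by $\Gamma_0$ afterwards costs $O(\eta nN^{2k+3})=O(N^3)$. Thus $\sum e\cdot\E_j\Delta\zeta=\eta\sum e\cdot F(\zeta)+O(\vartheta N^2)$. Also $\sum\E_j\|\Delta e\|^2\le C\eta^2\sum(N^2A^2+dZ^2+\Lambda^2N^2)\le C\vartheta N^2$. So \eqref{eq:mart}, applied to $\|e\|^2$, gives
\[
\|e_t\|^2=2\eta\sum e\cdot\big(F(\zeta)-F(\bar\zeta)\big)+O(\vartheta N^2)\le C\eta\Lambda\sum\|e\|^2+C\vartheta N^2 .
\]
Gronwall's inequality yields $\|e_t\|\le C\sqrt\vartheta N$.

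\emph{Step 5: the readout.} The martingale part $M_j$ of $\Delta a$, set to zero from the stopping time on, is $O_*(\eta\sqrt d)$. By \eqref{eq:burk} and a union bound, $\xi_t=\sum(1-\eta)^{t-1-j}M_j$ has norm at most $d^{\nu/2}\sqrt{\eta d}$ for all $t\le n$. Put $\bar a=\Gamma_0(\bar w)\bar u$ and $a'=a-\bar a-\xi$. By \eqref{eq:drift}, Step 4 and $Z\le CN\|a\|$,
\[
\|a'_{t+1}\|\le(1-\eta/2)\|a'_t\|+C\eta\big(\sqrt\vartheta N^{k+1}+\|\xi_t\|\big).
\]
Hence
\[
\|a_t-\bar a_t\|\le e^{-\eta t/2}(A+CN^{k+1})+C\sqrt\vartheta N^{k+1}+Cd^{\nu/2}\sqrt{\eta d},
\]
and so $\|a_t\|<2A$. None of the four stopping conditions can therefore occur. At $t=n$ the first term is absorbed by the others, because $e^{-h/2\Lambda}\le C\Lambda^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:align}]
\emph{The linearized dynamics.} Let $a^\circ_0=a_0$ and $a^\circ_{t+1}=a^\circ_t-\eta r^\circ_tx_t$, where $r^\circ_t=a^\circ_t\cdot x_t-y_t$. Let $\Phi_{t,j}$ be the product, over the steps from $j$ to $t$, of the linear maps
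\[
(u,w)\mapsto(u,w)-\eta\sigma'(0)\,r^\circ\big((w\cdot x)Pa^\circ,\ (a^\circ\cdot u)Px\big).
\]
These maps are independent of the initial hidden weights. As in Step 5, stopping if $\|a^\circ\|>1$, we have $\|a_t^\circ\|\le Cd^{\nu/2}\sqrt{\eta d}$ over any polynomial horizon with overwhelming probability.

Apply case (L) of Lemma~\ref{lem:coupling} at time $j$, and let the scale of the hidden weights tend to zero. The probability bound is uniform in that scale. So for any $\zeta$ determined by time $j$, with overwhelming probability,
\begin{equation}\label{eq:cocycle}
\|\Phi_{j+i,j}\zeta-e^{\eta^2i\cA}\zeta\|\le Cd^{-\nu/2}\|\zeta\|\qquad\text{for all }i\le n_0=\lceil h/\eta^2\rceil .
\end{equation}
Let $T$ be the least multiple of $n_0$ with $\eta^2T\ge2(K_0+4)\epsilon^{-1}\log d$. Iterating \eqref{eq:cocycle} from each basis vector and each starting time shows that $\|\Phi_{t,j}\|\le d^C$ for all $j\le t\le T$.

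Let $\varrho(\zeta)=\zeta^T\cA\zeta/\|\zeta\|^2$. Along $e^{\tau\cA}\zeta$ this quotient is nondecreasing, and it equals the derivative of the log norm. There are $O(\log d)$ epochs, and each perturbs the quotient and the log norm by $O(d^{-\nu/2})$. With $\Phi=\Phi_{T,0}$ we get
\begin{equation}\label{eq:ray}
\eta^2T\varrho(\zeta)-o(1)\le\log\frac{\|\Phi\zeta\|}{\|\zeta\|}\le\eta^2T\varrho(\Phi\zeta)+o(1).
\end{equation}
The left inequality, at a top eigenvector of $\cA$, gives $\log\|\Phi\|\ge\eta^2T\|\cA\|-o(1)$. By independence, a neuron's initial value $\zeta_0$ has a component of size at least $\delta d^{-K_0-2}$ along the top right singular vector of $\Phi$, except with probability $d^{-K_0-2}$. Also $\|\zeta_0\|\le\delta d$ with overwhelming probability. Hence $\|\Phi\zeta_0\|\ge d^{-K_0-3}\|\Phi\|\|\zeta_0\|$ for all neurons at once. The right inequality in \eqref{eq:ray} gives $\varrho(\Phi\zeta_0)\ge\|\cA\|-\epsilon/2$.

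\emph{The true dynamics.} With overwhelming probability $\|x_t\|,|y_t|\le d$ and $\eta\|x_t\|^2\le1$ for all $t\le T$. Let $\bar N$ be the running maximum of the norm of all hidden weights together. Suppose $\bar N\le d^{-2}$, $\|a\|\le1$ and $\|c-c_0\|\le1$. By Cauchy--Schwarz and induction over blocks, $h_l=x+O(d\bar N^2)$ and $\partial f/\partial h_l=a+O(\bar N^2)$ for every $l$. Since $\|I-\eta x_tx_t^T\|\le1$ and $T\le d^C$, this gives $\|a_t-a^\circ_t\|+\|c_t-c_0\|\le d^C\bar N^2$. Each neuron then obeys $\zeta_{t+1}=\Phi_{t+1,t}\zeta_t+O(d^C\bar N^2)$, so
\[
\zeta_t=\Phi_{t,0}\zeta_0+O(d^C\bar N^2).
\]
These exponents do not depend on $K$. For large $K$, induction on $t$ gives $\bar N\le d^C\delta$, and the error at time $T$ is $o(\|\Phi\zeta_0\|)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:escape}]
On the range of $P$ we have $V=\mu_2I+(\mu_1-\mu_2)vv^T$ with $\mu_1>\mu_2>0$. So $\cA$ has the simple top eigenvector $(-v,v)$. Write $m=v\cdot w$ and $p=-v\cdot u$, and let $\zeta^\perp$ collect the components orthogonal to $v$. For $p>0$ define
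\[
\mathsf d(\zeta)=\|\zeta^\perp\|/p+\operatorname{dist}\big(m/p,[1,\sqrt{2k}]\big),\qquad\mathsf d_0=\tfrac12(1-\mu_2/\mu_1).
\]
Lemma~\ref{lem:align} with a small $\epsilon$ gives $m,p>0$ and $\mathsf d\le\mathsf d_0/2$, after replacing $(v,g)$ by $(-v,g(-\,\cdot))$ if necessary. The flow of $F$ satisfies
\[
\frac{\dot p}p=\frac{\eta c_1\mu_1}2\frac mp+\Gamma_0^2,\qquad
\frac{\dot m}m=\frac{\eta c_1\mu_1}2\frac pm+k\Gamma_0^2\frac{\|u\|^2}{m^2},\qquad
\frac d{dt}\|\zeta^\perp\|\le\Big(\frac{\eta c_1\mu_2}2+\Gamma_0^2\Big)\|\zeta^\perp\|.
\]
Suppose $\mathsf d\le\mathsf d_0$ and $c_1,c_k\in[\frac12,2]$. Then $m/p\ge\mu_2/\mu_1$, so $\|\zeta^\perp\|/p$ is nonincreasing. Also $p^2\le\|u\|^2\le2p^2$, so $m/p$ increases when it is below $1$ and decreases when it is above $\sqrt{2k}$. Thus $\mathsf d$ is nonincreasing along the flow. Moreover $m$, $p$ and $N$ are comparable, and $\dot p/p\ge\Lambda/C$.

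Fix a small constant $\rho$, and run successive epochs of Lemma~\ref{lem:coupling} until $N\ge\rho$. Its bound on $a_n$ supplies the hypothesis for the next epoch. Each epoch multiplies $p$ by at least $1+h/C$, increases $\mathsf d$ by at most $C\sqrt\vartheta$, and moves $c$ by at most $CN$. So there are $O(\log d)$ epochs. The increases in $\mathsf d$ and the changes in $c$ sum to $O(\sqrt\rho)+o(1)$, and the two suppositions persist.

At the end $\|\theta\|\le C$, the product $|\Gamma|\|u\|$ is comparable to $\rho^{k+1}$, and $\|a-\Gamma u\|\le C\rho^{k+3/2}+o(1)$. By \eqref{eq:L},
\[
L-\tfrac12\E y^2=\tfrac12\|a-\Gamma u\|^2-\tfrac12\Gamma^2\|u\|^2+O(\rho^2\|a\|^2)\le-\rho^{2k+2}/C.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:flow}]
We use a theorem of D'Acunto and Kurdyka~\cite{dk}: a gradient trajectory of a real polynomial that stays in a ball of radius $\varrho$ has length at most $C\varrho$, where $C$ depends only on the degree and the number of variables.

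In this proof $x$ is the Gaussian part of the input, and the readout is $(b,a)$. Thus $f=b+a\cdot x+s\sigma$, with $s=a\cdot u$ and $\sigma=\sigma_c(w\cdot x)$. Write $g$ for $g(v\cdot x)$, $r=f-g$ and $R=1+\|\theta\|$. Constants may depend on the trajectory. The flow exists for all time because $\int\|\nabla L\|^2<\infty$. Suppose that $\|r\|$ does not tend to zero.

\emph{A priori bounds.} By the scaling symmetries of $f$, the quantities $\|u\|^2-\|c\|^2$ and $\|w\|^2-\sum_\ell\ell c_\ell^2$ are conserved. So $1+\|u\|$, $1+\|w\|$ and $1+\|c\|$ are comparable. Since $\|f\|$ is bounded, so are its coefficients $b$, $a+sc_1w$, and $sc_\ell\|w\|^\ell$ for $\ell\ge2$. Since $L$ decreases, $\langle f,g\rangle\ge1/C$, and hence
\begin{equation}\label{eq:nontriv}
\max_{\ell\ge2}|sc_\ell|\,\|w\|^\ell\ge1/C.
\end{equation}
If $w\to0$ along a sequence, then $c$ and $u$ are bounded and $|s|\to\infty$. But $s=(a+sc_1w)\cdot u-sc_1w\cdot u=O(1)+o(|s|)$. Therefore $\|w\|\ge1/C$.

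\emph{Points with a small gradient.} Let $\Pi$ be conditional expectation given $w\cdot x$. We claim that no sequence of times has both $R\|\nabla L\|\to0$ and $\Pi r\to0$. Suppose one does. Let $\varpi=v\cdot w/\|w\|$, and let $\hat f_\ell,\hat g_\ell$ be the normalized Hermite coefficients of $\Pi f$ and $g$. Then $\hat f_\ell-\hat g_\ell\varpi^\ell\to0$ and $\langle f,g\rangle=\sum_{\ell\ge k}\hat f_\ell\hat g_\ell\varpi^\ell$, so $|\varpi|\ge1/C$. Rotating $a,u,w$ together in the plane of $v$ and $w$ preserves $\|f\|$ and has speed at most $R$. The derivative of $L$ along this rotation tends to zero, which gives
\[
\sqrt{1-\varpi^2}\ \sum_\ell\ell\,\hat g_\ell^2\,\varpi^{2\ell-1}\to0 .
\]
So $|\varpi|\to1$ and $g-\Pi g\to0$, and therefore $\langle r,g\rangle\to0$. Also $\langle r,f\rangle=b\,\partial_bL+a\cdot\nabla_aL\to0$. Then $\|r\|\to0$, a contradiction.

Call a time \emph{slow} if $R\|\nabla L\|\le\kappa_0$, for a small constant $\kappa_0$. By the claim, $\|\Pi r\|\ge1/C$ at slow times, with $C$ uniform over small $\kappa_0$. The polynomial $\Pi r$ has degree at most $q$ and mean $\partial_bL$, which is small. Since $\partial_{c_\ell}L=s\langle r,(w\cdot x)^\ell\rangle$, we obtain
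\begin{equation}\label{eq:slow}
|s|\,\|w\|\le C\|\nabla L\|\qquad\text{at slow times.}
\end{equation}
In particular $|sc_1|\|w\|\le C$, so $\|a\|\le C$ at slow times.

\emph{The trajectory is bounded.} Let $J=1+\|a\|^2+\|u\|^2$, which is comparable to $R^2$. We have $u\cdot\nabla_uL=s\langle r,\sigma\rangle$ and $\langle r,\sigma\rangle u=\nabla_aL-\E[rx]$. At a slow time with $\|u\|\ge1$, \eqref{eq:slow} therefore gives $|u\cdot\nabla_uL|\le\|a\|\|\nabla L\|+C|s|\le C\|\nabla L\|$. The final bound is trivial if $\|u\|\le1$. So $|\dot J|\le C\|\nabla L\|$ at slow times. At other times $|\dot J|\le CR\|\nabla L\|\le CJ\|\nabla L\|^2$. Gronwall's inequality and the length bound give
\[
R(t)^2\le C+C\int_0^t\|\nabla L\|\le C+C\max_{t'\le t}R(t').
\]
Hence $R$ is bounded, and there are slow times with $\nabla L\to0$. Along them $s\to0$ by \eqref{eq:slow}, which contradicts \eqref{eq:nontriv}.
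\end{proof}

\section{Extension to Fully Connected Networks}\label{app:mlp}

\subsection{Proof of Theorem~\ref{thm:mlp}}

Write $(b,w)$ for neuron $0$, and $(a_U,U)$ for the output weights and the $d\times d$ weight matrix of the other neurons. Let $W$ be the matrix of all $d+1$ rows. Put $m=v\cdot w$, $s=\|w\|^2$ and $\mu=\E[z^2g^2]$, so that $V=I-(1-\mu)vv^T$.

The symbol $\pp$ denotes a quantity bounded by $d^C$ with $C$ depending only on $\alpha$. For $\PP$ the exponent may also depend on $K_1$. Both may change from line to line. Factors depending on $g$ are absorbed by taking $d$ large, and do not affect these exponents. We choose $K_1$ so that every occurrence of $\pp/B_1$ is $o(1)$, and then $K_2$ so that every occurrence of $\PP\eta^{1/20}$ is at most $1/B_1$. Taylor remainders are bounded pathwise on the event that $\|x_t\|,|y_t|\le d$ for all $t\le\eta^{-3}$, which has overwhelming probability.

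Let $\tau_*=\frac2\alpha\log B_0$ and $\varsigma=\frac14B_1e^{-\tau_*/2}$. Let $\mathcal U$ be the region where $\|w\|\le2B_0$ and the singular values of $U$ lie in $[\varsigma,2B_1]$. In $\mathcal U$, each row of $U$, and each sum or difference of two distinct rows of $W$, has norm at least $d$. Gaussian integrals at these frequencies are $O(e^{-d})$, together with their derivatives. They are smaller than every error retained below, and we omit them.

Define
\[
\Gamma=\E[y\sin(w\cdot x)]=e^{-s/2}\pi(m),\qquad Q=e^{-s}(\sinh s-s),\qquad\tilde w=(1+e^{-s/2})w .
\]
Here $Q$ is the squared norm of the nonlinear part of $\sin(w\cdot x)$. We have $\E f^2=\|U^Ta_U+b\tilde w\|^2+\frac12\|a_U\|^2+b^2Q$ and $\E[fy]=b\Gamma$. Completing the square gives
\begin{equation}\label{eq:Lmlp}
L=\tfrac12+\ell+\tfrac12(a_U-a_U^*)^TH_U(a_U-a_U^*),\qquad\ell=\tfrac12b^2\tilde Q-b\Gamma,
\end{equation}
where $H_U=UU^T+\frac12I$, $a_U^*=-bH_U^{-1}U\tilde w$ and $\tilde Q=Q+\tilde w^T(I+2U^TU)^{-1}\tilde w$. Theorem~\ref{thm:mlp} follows from the next two lemmas.

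\begin{lemma}\label{lem:mlp1}
With probability $1-o(1)$, at some $t\le\tau_*\eta^{-2}+1$ we have $L\le\frac12-\frac12\eta^{1/3}$ and $\|w\|\le d$, and the singular values of $U$ lie in $[3\varsigma,\frac32B_1]$.
\end{lemma}

\begin{proof}
With probability $1-o(1)$, initially $|m|\ge B_0/d$. By symmetry assume $m>0$. Fix $m_g$ such that $|\pi|\ge1$ and $|\pi'/\pi|\le m-1$ for $m\ge m_g$. Let $H,\Sigma,S$ be as in \eqref{eq:lyap}, and put $\bar a=H^{-1}\E[y\varphi]$ and $\xi=a-\bar a$. Then
\[
L=\bar L(W)+\tfrac12\xi^TH\xi,\qquad\bar L=\tfrac12-\Gamma^2/(2\tilde Q).
\]
Write $\tau=\eta^2t$. Stop when $s\le s_*:=\frac13\log(1/\eta)$, or when one of the following fails:
\begin{equation}\label{eq:boot}
W\in\mathcal U,\qquad m\ge m_g,\qquad\|\xi\|\le\eta^{2/5},\qquad\eta\sum\Gamma^2\le B_0,\qquad\tau<\tau_* .
\end{equation}
We show that the process stops because $s\le s_*$. Before it stops, $e^{-s/2}$ times any fixed polynomial in $\|w\|$ is at most $\eta^{1/7}$. Therefore
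\begin{equation}\label{eq:HS}
H=WW^T+\tfrac12I+O(\PP\eta^{1/7}),\qquad\Sigma=WVW^T+\tfrac12I+O(\PP\eta^{1/7}),
\end{equation}
and the first formula also holds after differentiation. In particular $H\succeq I/4$.

\emph{Step 1: averaging.} Put $\psi=|\Gamma|+\eta^{2/5}\le2\eta^{1/7}$. We have $\nabla\Gamma=-\Gamma\,(w-v\pi'/\pi)$. So $a$, $\bar a$ and the first derivatives of $\bar a$ are $O(\PP\psi)$. Hence $\Delta W=O_*(\eta\PP\psi)$ and $\E_t\Delta W=O(\eta\PP\psi^2)$. All derivatives of $H$ and $\bar a$ of order at most three are $O(\PP)$, and $\eta\le\psi^2$. It follows that
\[
\E_t\Delta\xi=-\eta H\xi+O(\eta\PP\psi^3),\qquad\E_t[\Delta\xi\,\Delta\xi^T]=\eta^2\Sigma+O(\eta\PP\psi^3).
\]
Thus $\|\xi_{t+1}\|^2\le(1-\eta/4)\|\xi_t\|^2+\PP\eta^{1+6/7}+M_t$, with martingale differences $M_t=O_*(\PP\eta^{7/5})$. Initially $\xi$ is negligible. By \eqref{eq:burk} and a union bound, $\|\xi_t\|^2\le\PP\eta^{6/7}<\eta^{4/5}$.

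Let $\partial$ be the derivative in one entry $W_{ij}$, and let $M$ solve $HM+MH=\frac12\partial H$. Then
\[
\partial L=\partial\bar L-\partial\bar a\cdot H\xi+\tfrac12\xi^T\partial H\,\xi,\qquad\tr(M\Sigma)=\tfrac12\tr(S\,\partial H).
\]
So the corrected entry $Y=W_{ij}+\partial\bar a\cdot\xi-\xi^TM\xi$ satisfies
\[
\E_t\Delta Y=-\eta\,\partial\bar L-\tfrac12\eta^2\tr(S\,\partial H)+O(\eta\PP\psi^3),\qquad\Delta Y=O_*(\PP\eta^{8/7}).
\]
By \eqref{eq:boot}, $\eta\sum\psi^3\le\PP\eta^{1/7}$. Using \eqref{eq:burk} and \eqref{eq:HS}, we conclude that
\begin{equation}\label{eq:avgW}
\|W_t-\check W_t\|\le\PP\eta^{1/7},\qquad\check W_t:=W_0-\sum\big(\eta\nabla\bar L+\eta^2SW\big),
\end{equation}
where from now on $S$ is computed from the leading terms of \eqref{eq:HS}.

\emph{Step 2: the averaged equation.} The range of $W$ is invariant under those leading terms, and hence under $S$. Multiply the equation for $S$ by $W^T$ on the left and by $W$ on the right. With $K=W^TW/B_1^2$, whose eigenvalues lie in $[1/\pp,5]$, this gives
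\[
SW=W\big(K^{-1}\Psi(K)+O(\pp/B_1)\big),\qquad\text{where }K\Psi+\Psi K=KVK .
\]
Also $\tilde Q-\frac12$ and $\nabla\tilde Q$ are $O(\pp/B_1)$. So $\nabla\bar L$ equals $2\Gamma^2(w-v\pi'/\pi)$ in row $0$ and zero in the other rows, up to $O(\Gamma^2\pp/B_1)$. By \eqref{eq:avgW} we may redefine $K$ using $\check W$, and then
\[
\Delta K=-2\eta^2\Psi(K)+O\big((\eta^2+\eta\Gamma^2)\pp/B_1\big),\qquad K_0=I+O(\pp/B_1).
\]
The errors sum to $\pp/B_1$ by \eqref{eq:boot}.

If $K$ commutes with $V$, then $\Psi(K)=KV/2$. So the unperturbed solution is $\bar K=e^{-\tau V}$. Let $\kappa_i$ and $\mu_i\le1$ be the eigenvalues of $\bar K$ and $V$. In their common eigenbasis, the derivative of $\Psi$ at $\bar K$ multiplies entry $(i,j)$ by $(\mu_i\kappa_i+\mu_j\kappa_j)/(2\kappa_i+2\kappa_j)\le\frac12$. Hence, for $\|E\|$ at most half the smallest $\kappa_i$,
\[
\|\Psi(\bar K+E)-\Psi(\bar K)\|_F\le\tfrac12\|E\|_F+\pp\|E\|_F^2 .
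\]
Since $e^{2\tau_*}\le\pp$, Gronwall's inequality gives $K=\bar K+O(\pp/B_1)$, with the quadratic term staying below the linear one. Then $K^{-1}\Psi(K)=V/2+O(\pp/B_1)$ and $U_t=U_0e^{-\tau V/2}+O(\pp)$. This proves the bounds on the singular values.

\emph{Step 3: the small neuron.} Row $0$ now satisfies
\[
\Delta\check w=-\tfrac12\eta^2V\check w-2\eta\Gamma^2\big(\check w-v\,\pi'(m)/\pi(m)\big)+\text{error},
\]
and the norms of the errors sum to $o(1)$. Both terms shrink the component $w^\perp$ orthogonal to $v$. Both also shrink $m$, because $m-\pi'/\pi\ge1$. Thus
\[
\|w^\perp\|\le B_0e^{-\tau/2}+o(1),\qquad m\le B_0e^{-\mu\tau/2}+o(1),\qquad2\eta\sum\Gamma^2\le B_0+o(1).
\]
Until $\tau=2\log B_0$, induction shows that $\Gamma$ is negligible and $m\ge B_0^{1-\mu}/d-o(1)\ge d/2$. Afterwards $\|w^\perp\|\le2$, so $m^2\ge s_*-5$. Finally, reaching $\tau_*$ would force $m\le2$. So no condition in \eqref{eq:boot} fails, and the process stops with $s\le s_*$ and $m\ge m_g$. At that time $\Gamma^2\ge\eta^{1/3}$ and $L\le\frac12-(1-o(1))\Gamma^2+\PP\eta^{4/5}$.
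\end{proof}

\begin{lemma}\label{lem:mlp2}
From a state as in Lemma~\ref{lem:mlp1}, with probability $1-o(1)$, SGD reaches $2L\le1-\kappa(g)+\epsilon$ within $n=d^3\eta^{-4/3}$ steps.
\end{lemma}

\begin{proof}
Let $D=\frac12-L$. If $D\ge\frac14\eta^{1/3}$, then $\ell<0$, so $|b|\le2|\Gamma|/Q\le C$ because $k\ge7$. Also $\|a_U\|\le C$, and $\Gamma^2/Q\ge D$ forces $s=O(\log d)$. We claim that for large $d$, in $\mathcal U$,
\begin{equation}\label{eq:loj}
\tfrac14\eta^{1/3}\le D\le\tfrac12(\kappa(g)-\epsilon)\quad\Longrightarrow\quad\|\nabla L\|\ge D/d .
\end{equation}
Suppose this fails along a sequence $d\to\infty$. By \eqref{eq:Lmlp}, $|\ell|=D+O(\|\nabla L\|^2)\sim D$. The derivative of $a_U^*$ in $(b,w)$ is $o(1)$. Varying $(b,w)$ with $U$ and $a_U-a_U^*$ fixed therefore gives $\nabla_{(b,w)}\ell=o(|\ell|)$. The $b$ derivative implies $b^2\tilde Q\sim b\Gamma\sim2|\ell|$, and so $\Gamma^2/\tilde Q\sim2D$. The $w$ derivative then reads
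\[
(1+o(1))\nabla\log\tilde Q-(2+o(1))\nabla\log|\Gamma|\to0 .
\]
If $w\to0$ along a subsequence, taking the inner product with $w$ gives $2k\le6$, which is false. So $\|w\|$ is bounded below. Then $\tilde Q$ may be replaced by $Q$, and $\nabla\log Q$ is bounded. Hence
\[
\tfrac12\nabla\log\frac{\Gamma^2}Q=\frac{\pi'(m)}{\pi(m)}\,v-\frac{\cosh s-1}{\sinh s-s}\,w\to0 .
\]
The coefficient of $w$ is at least one in absolute value. So $w^\perp\to0$, and $m$ stays bounded and away from the zeros of $\pi$. A limit point of $m$ is a critical point of $\cC$ with positive value. Thus $2D\ge\kappa(g)-o(1)$, a contradiction. This proves \eqref{eq:loj}.

Restart time and put $\check D_t=D_0+\eta\sum\|\nabla L\|^2$. Stop after $n$ steps, on leaving $\mathcal U$, when $\check D>1$, or when $D$ leaves the interval in \eqref{eq:loj}. The martingale part of $D$ has total variance at most $\PP\eta^2\sum\|\nabla L\|^2\le\PP\eta$. The Taylor remainders sum to at most $\PP\eta^2n$. By Doob's inequality, with probability $1-o(1)$ we have $|D-\check D|\le\PP\sqrt\eta=o(D_0)$ throughout.

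By \eqref{eq:loj}, $\eta\check D^2/(4d^2)\le\Delta\check D\le\PP\eta\le\check D$. So $1/\check D$ falls by at least $\eta/(8d^2)$ per step, and the process stops before step $n$. The gradients move the parameters by at most
\[
\sum\eta\|\nabla L\|\le2d\sum\Delta\check D/\check D=O(d\log d).
\]
The noise moves them by at most $\PP\eta\sqrt n=o(1)$. So they stay in $\mathcal U$. Since $D\le\frac12$ and $\check D$ increases, the only remaining way to stop is $D>\frac12(\kappa(g)-\epsilon)$.
\end{proof}

The normalization of $g$ is only a convenience. Multiplying $g$ by $\beta\in[\frac12,2]$ multiplies $\Gamma$ by $\beta$, and $\Sigma$ and $S$ by $\beta^2$. The same proof, with $\tau=\beta^2\eta^2t$, gives risk at most $\beta^2(1-\kappa(g))+\epsilon$.

\subsection{Proof of Corollary~\ref{cor}}

Fix $\lambda\in(0,\frac12]$ with $\lambda^2\le\epsilon/4$. Let $G(z)=e^{-\lambda z^2/2}\sin\omega z$, where $\omega$ will be large. A Gaussian integral gives
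\[
\Pi(m):=e^{m^2/2}\,\E[G(z)\sin mz]=\frac1{\sqrt{1+\lambda}}\exp\Big(\frac{\lambda m^2-\omega^2}{2(1+\lambda)}\Big)\sinh\frac{m\omega}{1+\lambda}=\sum_{\ell\text{ odd}}p_\ell m^\ell,
\]
with all $p_\ell>0$. Correspondingly $G=\sum(-1)^{(\ell-1)/2}p_\ell\He_\ell$. Let $G_I$ keep the degrees in $I=[\omega^2/2,2\omega^2]$, and put $g=G_I/\|G_I\|$. This is an odd polynomial with $k\ge\omega^2/2$. All limits below are taken as $\omega\to\infty$.

\emph{The spectral gap.} Let $\mathcal N=-\partial_z^2+z\partial_z$, so that $\mathcal N\He_\ell=\ell\He_\ell$. For smooth $\phi$,
\[
(\mathcal N-\omega^2)(\phi e^{i\omega z})=\big(\mathcal N\phi+i\omega(z\phi-2\phi')\big)e^{i\omega z}.
\]
So $\|(\mathcal N-\omega^2)^2G\|=O(\omega^2)$, and the normalized coefficients of $G$ satisfy $\sum_{\ell\notin I}(\ell+1)\hat G_\ell^2=O(\omega^{-2})$. By the Hermite recurrence, both $G-G_I$ and $z(G-G_I)$ tend to zero in $L^2$. Hence
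\[
\|G_I\|^2\to\tfrac12(1+2\lambda)^{-1/2},\qquad\E[z^2g^2]\to(1+2\lambda)^{-1}.
\]
The hypothesis of Theorem~\ref{thm:mlp} therefore holds strictly with $\alpha=\lambda/2$, for all large $\omega$.

\emph{The critical values.} We have $\pi>0$ on $m>0$. A critical point $m>0$ of $\cC$ satisfies, with $s=m^2$,
\begin{equation}\label{eq:crit}
\frac{m\pi'(m)}{\pi(m)}=s\,\frac{\cosh s-1}{\sinh s-s}\in[s,s+3].
\end{equation}
The left side is the mean of $\ell$ under the weights $p_\ell m^\ell$ restricted to $I$. Thus $s\in[\omega^2/2-3,2\omega^2]$. For such $m$, the unrestricted weights have mean
\[
\frac{m\Pi'(m)}{\Pi(m)}=\frac{\lambda m^2+m\omega}{1+\lambda}+o(1)\in[0.6\,\omega^2,1.7\,\omega^2]
\]
and variance $O(\omega^2)$. By Chebyshev's inequality, restricting to $I$ removes a fraction $O(\omega^{-2})$ of the mass and shifts the mean by $O(1)$. So \eqref{eq:crit} gives $m(\omega-m)=O(1)$, that is, $m=\omega+o(1)$. At every such point $\cC(m)\to\sqrt{1+2\lambda}/(1+\lambda)\ge1-\lambda^2$. Hence $\kappa(g)>1-\epsilon/2$ for large $\omega$.

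\emph{Openness.} Fix such an $\omega$, and perturb the nonzero coefficients of $g$ slightly. By \eqref{eq:crit}, the positive critical points remain in a fixed compact interval, and their limits are critical points for $g$. So $\kappa>1-\epsilon/2$ persists, as does the spectral gap. Theorem~\ref{thm:mlp} and the remark after Lemma~\ref{lem:mlp2} now give risk at most $\epsilon$ within $d^{3K_2}$ steps on an open set of coefficients. The exponent $K_2$ depends only on $\alpha=\lambda/2$, and hence only on $\epsilon$. \qed

\end{document}
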